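\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\I}{\mathbf I}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Tr}{\mathbf C}
\newcommand{\D}{\mathbf D}
\newcommand{\A}{\mathbf A}
\newcommand{\SP}{\mathbf{SP}}
\newcommand{\Sy}{\mathcal S}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathbb M}
\newcommand{\df}{\triangleq}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{On a short proof of the solvability theorem for the retention
problem with an indecomposable set of disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\noindent UDC 517.977

\begin{abstract}
We give a short, self-contained proof of Serkov's theorem on retention in
a set $\N$ of states, for an abstract system satisfying his four axioms and
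constraints that depend only on the history of the motion. If the ordinal
$\sigma$ has larger cardinality than $\N$, then the $\sigma$-th programmed
iteration of $\N$ is the set of states from which a quasistrategy can
retain the process in $\N$. Neither a topology nor decomposability of the
set of disturbances is assumed. An example shows that the strict
inequality of cardinalities cannot be relaxed.

\medskip\noindent\textbf{Keywords:} retention problem, indecomposable set
of disturbances, quasistrategy, programmed iterations.
\end{abstract}

\section*{Introduction}

In a retention problem, one of the basic problems of positional
differential games \cite{KS}, the controller must keep the motion in a
prescribed set under every disturbance. Chentsov's method of programmed
iterations \cite{Ch76,Ch08} describes the states from which a quasistrategy
can do this, and its transfinite form \cite{Se17} needs no topology.
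Serkov \cite{Se19a} extended the description to sets of disturbances that
need not be decomposable (cf.\ \cite{Ro}), that is, closed under splicing
in time. The note \cite{Se19a} contains no proofs; the corresponding
journal paper, and the closest earlier work, is \cite{Se19b}.

We prove both results of \cite{Se19a} under their original assumptions.
The customary route to results of this kind uses a fixed point theorem for
inductive ordered sets, as in \cite{Se17}. It shows by induction that every
iterate depends on histories only. It also cuts a quasistrategy at a later
state and checks that the remainder is again a quasistrategy. Our proof
needs none of these steps. We observe in a few lines that the final iterate
$K$ is the greatest stable set, and apply this to two explicit sets: the
states indistinguishable from states of $K$, and the states visited by one
given quasistrategy. (The customary route is described from memory. The
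full texts of \cite{Se17,Se19b} were not available to us, so we make no
line-by-line comparison.)

The underlying ideas are classical. Lemma~\ref{lem} is an elementary case
of the iterative form \cite{CC} of Tarski's theorem \cite{Ta}. Proving an
inclusion by exhibiting a stable set is the method of coinduction
\cite{Pa}, and the invariance of the set visited by a winning strategy is
folklore for safety games. The resolving quasistrategy, and the splicing
of motions used to verify it, come from the method of programmed
iterations; see also \cite{Ch02} for the duality between sets and
multifunctions in that method. What we add is the short arrangement of the
argument and the example that ends the note.

\section{Statement of the problem}

\paragraph{Notation.}
The setting is that of \cite{Se19a}. Time ranges over a nonempty set
$\I\subset\mathbb R$. The letters $t,\tau,\xi$ always denote elements of
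$\I$, and $\I^t\df\{\xi\mid\xi\le t\}$. We write $(f\,|\,\I^t)$ for the
restriction of a function $f$ to $\I^t$, and
$(F\,|\,\I^t)\df\{(f\,|\,\I^t)\mid f\in F\}$ for a set $F$ of functions.
The relation $f=_t g$ means $(f\,|\,\I^t)=(g\,|\,\I^t)$. The cardinality of
a set $E$ is $|E|$.

\paragraph{The dynamic system.}
Let $\Tr\subset\X^\I$ (trajectories) and $\Omega\subset\Y^\I$
(disturbances) be nonempty sets of functions with values in arbitrary sets
$\X$ and $\Y$. The system assigns to each
$(t,x,\omega)\in\I\times\Tr\times\Omega$ a nonempty set
$\Sy(t,x,\omega)\subset\Tr$ of motions. For all $t\le\tau$, $x,x'\in\Tr$
and $\omega,\omega'\in\Omega$ we assume
\begin{gather}
h\in\Sy(t,x,\omega)\ \Rightarrow\ h=_t x,\label{s1}\\
x=_t x'\ \Rightarrow\ \Sy(t,x,\omega)=\Sy(t,x',\omega),\label{s2}\\
h\in\Sy(t,x,\omega)\ \Rightarrow\ h\in\Sy(\tau,h,\omega),\label{s3}\\
\left.\begin{gathered}
(\Sy(t,x,\omega)\,|\,\I^\tau)=(\Sy(t,x,\omega')\,|\,\I^\tau),\\
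h\in\Sy(t,x,\omega),\quad h'\in\Sy(\tau,h,\omega')
\end{gathered}\right\}\ \Rightarrow\ h'\in\Sy(t,x,\omega').\label{s4}
\end{gather}
Given an initial history $(t_0,x_0)\in\I\times\Tr$, put
$\Sy_0(\omega)\df\Sy(t_0,x_0,\omega)$ and write
\[
\omega\sim_t\omega'\quad\text{if}\quad
(\Sy_0(\omega)\,|\,\I^t)=(\Sy_0(\omega')\,|\,\I^t).
\]
Both $=_t$ and $\sim_t$ are equivalence relations, and each implies the same
relation at all earlier times. The set of \emph{states}, and the set of
disturbances compatible with a state $s=(t,x,\omega)$, are
\begin{gather*}
\SP\df\{(t,x,\omega)\in\I\times\Tr\times\Omega\mid t\ge t_0,\
x=_t g\text{ for some }g\in\Sy_0(\omega)\},\\
\Omega(s)\df\{\nu\in\Omega\mid\nu\sim_t\omega\}.
\end{gather*}

\paragraph{Control procedures and the retention problem.}
A \emph{quasistrategy} at $s=(t,x,\omega)\in\SP$ is a map $\alpha$ that
assigns to each $\nu\in\Omega(s)$ a nonempty set
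$\alpha(\nu)\subset\Sy(t,x,\nu)$, so that $\nu\sim_\tau\nu'$ implies
$(\alpha(\nu)\,|\,\I^\tau)=(\alpha(\nu')\,|\,\I^\tau)$ for every $\tau$.
The set of these maps is $\M_s$. By symmetry in $\nu,\nu'$, the last
requirement says that for all $\nu,\nu'\in\Omega(s)$ and all $\tau$
\begin{equation}\label{na}
\nu\sim_\tau\nu',\ \ h\in\alpha(\nu)\quad\Rightarrow\quad
\exists h'\in\alpha(\nu'):\ h'=_\tau h.
\end{equation}
Only $\tau\ge t$ matters here: for $\tau<t$ every $h'\in\alpha(\nu')$ will
do, by \eqref{s1}.

The constraints are given by a set $\D\subset\I\times\Tr$ that contains
$(t_0,x_0)$ and depends only on histories: if $(t,x)\in\D$ and $x'=_t x$,
then $(t,x')\in\D$. Put $\N\df(\D\times\Omega)\cap\SP$. We call
$\alpha\in\M_s$ \emph{retaining} if $(\tau,h,\nu)\in\N$ for all
$\tau\ge t$, $\nu\in\Omega(s)$ and $h\in\alpha(\nu)$.

\section{Quasistrategies that solve the retention problem}

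\paragraph{The programmed absorption operator and its iterates.}
For $H\subset\SP$, $s=(t,x,\omega)\in\SP$ and $\nu\in\Omega(s)$, let
\begin{gather*}
\Pi(\nu\,|\,s,H)\df\{h\in\Sy(t,x,\nu)\mid(\tau,h,\nu)\in H\ \
\forall\tau\ge t\},\\
\A(H)\df\{s\in H\mid\Pi(\nu\,|\,s,H)\ne\varnothing\ \
\forall\nu\in\Omega(s)\}.
\end{gather*}
Both sets are monotone in $H$, and $\A(H)\subset H$. We call $H$
\emph{stable} if $\A(H)=H$. The iterates are $\A^0(H)\df H$,
$\A^{\beta+1}(H)\df\A(\A^\beta(H))$, and
$\A^\beta(H)\df\bigcap_{\gamma<\beta}\A^\gamma(H)$ for a limit
ordinal $\beta$.

Fix an ordinal $\sigma$ with $|\sigma|>|\N|$ and put $K\df\A^\sigma(\N)$.
This is how we read the requirement in \cite{Se19a} that $\sigma$ exceed
the cardinality of $\N$. The example at the end of
Section~\ref{sec:proofs} shows that the theorem would be false if $\sigma$
and $|\N|$ were compared merely as ordinals.

\begin{proposition}[{\cite[Statement 1]{Se19a}}]\label{prop}
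If $s\in K$, then $\Pi(\cdot\,|\,s,K)\in\M_s$.
\end{proposition}

\begin{theorem}[{\cite[Theorem 1]{Se19a}}]\label{thm}
Under the assumptions of Section~1, if $|\sigma|>|\N|$, then
\[
\A^\sigma(\N)=\{s\in\N\mid\text{some }\alpha\in\M_s\text{ is retaining}\}.
\]
\end{theorem}

By \eqref{s1}, each $s_0=(t_0,x_0,\omega_0)$ with $\omega_0\in\Omega$ lies
in $\N$ and has $\Omega(s_0)=\Omega$. So $s_0\in K$ is a criterion for
retention from the initial history against all disturbances. When it
holds, $\Pi(\cdot\,|\,s_0,K)$ is a retaining quasistrategy.

\section{Proofs}\label{sec:proofs}

\begin{lemma}\label{lem}
The set $K$ is stable and contains every stable subset of $\N$.
\end{lemma}

\begin{proof}
The sets $\N_\beta\df\A^\beta(\N)$ decrease. Let $H\subset\N$ be stable.
If $H\subset\N_\beta$, then $H=\A(H)\subset\N_{\beta+1}$, and inclusion
passes to intersections; hence $H\subset K$ by induction. The sets
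$\N_\beta\setminus\N_{\beta+1}$, $\beta<\sigma$, are disjoint subsets of
$\N$, so one of them is empty because $|\sigma|>|\N|$. The corresponding
$\N_\beta$ is stable, whence $\N_\beta\subset K\subset\N_\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Write $(t,x,\omega)\approx(t,x',\omega')$ if $x=_t x'$ and
$\omega\sim_t\omega'$. Let $\overline K$ consist of all triples equivalent
to an element of $K$. The sets $\SP$ and $\D\times\Omega$ are closed under
$\approx$, so $\overline K\subset\N$. Equivalent states $s$ have the same
$\Omega(s)$ and, by \eqref{s2}, the same $\Pi(\nu\,|\,s,K)$. Thus
$\Pi(\nu\,|\,s,\overline K)\supset\Pi(\nu\,|\,s,K)\ne\varnothing$ for
$s\in\overline K$ and $\nu\in\Omega(s)$. So $\overline K$ is stable, and
$\overline K=K$ by Lemma~\ref{lem}.

Let $s=(t,x,\omega)\in K$ and $\alpha\df\Pi(\cdot\,|\,s,K)$. The values of
$\alpha$ are nonempty because $K$ is stable. To check \eqref{na}, take
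$\tau\ge t$, $\nu\sim_\tau\nu'$ in $\Omega(s)$, and $h\in\alpha(\nu)$.
Since $(\tau,h,\nu)\in K$, stability provides
\[
h'\in\Pi(\nu'\,|\,(\tau,h,\nu),K),
\]
and $h'=_\tau h$ by \eqref{s1}. We claim that $h'\in\alpha(\nu')$.

First, $(\xi,h',\nu')\in K$ for all $\xi\ge t$. For $\xi\ge\tau$ this holds
by the choice of $h'$, and for $t\le\xi\le\tau$ because
$(\xi,h',\nu')\approx(\xi,h,\nu)\in K$.

Second, $h'\in\Sy(t,x,\nu')$. Indeed, as $(\tau,h',\nu')\in\SP$, there is
$g\in\Sy_0(\nu')$ with $g=_\tau h'=_\tau h$, and $h'\in\Sy(\tau,g,\nu')$ by
\eqref{s2}. Now \eqref{s4}, applied at $(t_0,x_0)$ with both disturbances
equal to $\nu'$, gives $h'\in\Sy_0(\nu')$. Since $h'=_t h=_t x$, axioms
\eqref{s3} and \eqref{s2} give $h'\in\Sy(t,h',\nu')=\Sy(t,x,\nu')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
If $s\in K$, the quasistrategy $\Pi(\cdot\,|\,s,K)$ is retaining, since
$K\subset\N$.

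Conversely, let $s=(t,x,\omega)\in\N$ and let $\alpha\in\M_s$ be retaining.
Then
\[
R\df\{s\}\cup\{(\tau,h,\nu)\mid\tau\ge t,\ \nu\in\Omega(s),\
h\in\alpha(\nu)\}\subset\N,
\]
and by Lemma~\ref{lem} it suffices to show that $R$ is stable. At $s$ we
have $\Pi(\nu\,|\,s,R)\supset\alpha(\nu)\ne\varnothing$ for all
$\nu\in\Omega(s)$. Take any other point $(\tau,h,\nu)$ of $R$ and any
$\nu'\sim_\tau\nu$. Then $\nu'\in\Omega(s)$, and \eqref{na} provides
$h'\in\alpha(\nu')$ with $h'=_\tau h$. By \eqref{s3} and \eqref{s2},
$h'\in\Sy(\tau,h',\nu')=\Sy(\tau,h,\nu')$. By the definition of $R$,
$(\xi,h',\nu')\in R$ for all $\xi\ge\tau$. Hence
$h'\in\Pi(\nu'\,|\,(\tau,h,\nu),R)$, as required.
\end{proof}

The inclusion $R\subset K$ also gives
$\alpha(\nu)\subset\Pi(\nu\,|\,s,K)$ for all $\nu\in\Omega(s)$. Thus
$\Pi(\cdot\,|\,s,K)$ is the greatest retaining quasistrategy at $s$.

\paragraph{The number of iterations.}
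The following example is not used in the proofs. For every infinite ordinal
$\sigma$ it gives a system with constant disturbances for which
$|\N|=|\sigma|$ and the equality of Theorem~\ref{thm} fails.

Let $\theta$ be the least infinite ordinal and
$\lambda\df\theta\cdot\sigma+1$. Let $\I=\Y=\{0,1,2,\dots\}$, let $\X$ be
the set of ordinals not exceeding $\lambda$, and let $\Tr$ be the set of
nonincreasing sequences in $\X$. The disturbances are the constants
$n\in\Y$. The set $\Sy(t,x,n)$ consists of all $h\in\Tr$ with $h=_t x$ that
obey, at every step $k\ge t$, the rule
\[
h(k+1)<h(k)\quad\Longleftrightarrow\quad k<n\ \text{ and }\ h(k)>0.
\]
These sets are nonempty, and \eqref{s1}--\eqref{s4} hold because the rule
concerns each step separately. Put $t_0\df0$, $x_0\equiv\lambda$,
$\D\df\{(t,x)\mid x(t)>0\}$ and $s_0\df(0,x_0,0)$. The sequences in $\Tr$
are eventually constant, and $(0,x,0)\in\N$ whenever $x(0)=\lambda$. Hence
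$|\N|=|\X|=|\sigma|$.

By induction on $\beta$, every state $s=(t,x,n)$ with
$x(t)>\theta\cdot\beta$ lies in $\A^\beta(\N)$. The zero and limit cases are
immediate. For the successor case, let $x(t)>\theta\cdot\beta+\theta$, so
that $s\in\A^\beta(\N)$, and let $m\in\Omega(s)$. The rule for $m$ demands
only finitely many descents, so some $h\in\Sy(t,x,m)$ stays above
$\theta\cdot\beta$. Since $(t,x,m)\in\SP$, this $h$ starts at $\lambda$ and
obeys the rule for $m$ before time $t$ as well, that is, $h\in\Sy_0(m)$.
The triples $(\tau,h,m)$, $\tau\ge t$, are therefore states, and they lie
in $\A^\beta(\N)$ by the induction hypothesis. So $s\in\A^{\beta+1}(\N)$.
In particular, $s_0\in\A^\sigma(\N)$.

Suppose, however, that $\alpha\in\M_{s_0}$ is retaining. The rules for $n$
and $n+1$ agree at the steps $k<n$, so $n\sim_n n+1$. By \eqref{na} we can
choose successively $h_n\in\alpha(n)$ with $h_{n+1}=_n h_n$. All values of
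these motions are positive, so
\[
h_{n+1}(n+1)<h_{n+1}(n)=h_n(n),\qquad n=0,1,2,\dots
\]
This is an infinite decreasing sequence of ordinals, which is impossible.

For $\sigma=\theta+1$ the set $\N$ is countable, so $\sigma$ exceeds $|\N|$
as an ordinal and the equality still fails.

\begin{thebibliography}{99}

\bibitem{KS}
N.\,N.~Krasovskii, A.\,I.~Subbotin, \emph{Positional Differential Games},
Nauka, Moscow, 1974 (in Russian).

\bibitem{Ch76}
A.\,G.~Chentsov, On a game problem of guidance with information memory,
\emph{Dokl. Akad. Nauk SSSR} \textbf{227}:2 (1976), 306--309 (in Russian).

\bibitem{Ch08}
A.\,G.~Chentsov, Quasistrategies in an abstract guidance control problem,
\emph{Izv. Vyssh. Uchebn. Zaved. Mat.} (2008), no.~10, 55--69 (in Russian).

\bibitem{Se17}
D.\,A.~Serkov, Transfinite sequences in the method of programmed
iterations, \emph{Trudy Inst. Mat. Mekh. UrO RAN} \textbf{23}:1 (2017),
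228--240 (in Russian).

\bibitem{Se19a}
D.\,A.~Serkov, On a dynamic retention problem with an indecomposable set of
disturbances, arXiv:1909.11418 (2019) (in Russian; title translated from
the text).

\bibitem{Ro}
R.\,T.~Rockafellar, Integrals which are convex functionals,
\emph{Pacific J. Math.} \textbf{24}:3 (1968), 525--539.

\bibitem{Se19b}
D.\,A.~Serkov, On a dynamic game problem with an indecomposable set of
disturbances, \emph{Ural Math. J.} \textbf{5}:2 (2019), 72--79.

\bibitem{CC}
P.~Cousot, R.~Cousot, Constructive versions of Tarski's fixed point
theorems, \emph{Pacific J. Math.} \textbf{82}:1 (1979), 43--57.

\bibitem{Ta}
A.~Tarski, A lattice-theoretical fixpoint theorem and its applications,
\emph{Pacific J. Math.} \textbf{5}:2 (1955), 285--309.

\bibitem{Pa}
D.~Park, Concurrency and automata on infinite sequences, \emph{Lecture
Notes in Comput. Sci.} \textbf{104}, Springer, 1981, 167--183.

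\bibitem{Ch02}
A.\,G.~Chentsov, Some questions of the structure of the programmed
iterations method, \emph{Fundam. Prikl. Mat.} \textbf{8}:3 (2002),
921--942 (in Russian).

\end{thebibliography}
\end{document}
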